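# A Short Proof for Adaptive Gradient Descent in Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give one short proof of the high-probability bounds of Dvinskikh, Ogaltsov, Gasnikov, Dvurechensky, Tyurin and Spokoiny for accelerated and non-accelerated stochastic gradient descent with Armijo-type line search. The accuracy bound comes from Markov's inequality for a single exponential potential. The proof neither enumerates the possible stepsize sequences nor bounds the iterates beforehand. It also allows smaller batches, so that the oracle complexity is linear rather than cubic in the ratio of the bounds on the Lipschitz constant.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is convex and differentiable, has a minimizer $x^*$, and satisfies, in the Euclidean norm,
$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac L2\|x-y\|^2\qquad\text{for all }x,y. \tag{1}$$
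Gradients are supplied by a stochastic oracle. For a known $\sigma_0>0$ and every $x$,
$$\mathbb E\nabla f(x,\xi)=\nabla f(x),\qquad \mathbb E\exp\big(\|\nabla f(x,\xi)-\nabla f(x)\|^2/\sigma_0^2\big)\le e. \tag{2}$$
The unknown constant $L$ lies in a known interval $[\underline L,\bar L]$, with $\kappa=\bar L/\underline L=2^m$ for a positive integer $m$. The starting point satisfies $\|x^0-x^*\|\le R$, where $R>0$.

With exact gradients, an unknown $L$ is handled by backtracking [2, 3]. With stochastic gradients, the accepted stepsize depends on the batch that it multiplies, so the noise terms are no longer martingale differences. Dvinskikh et al. [1, Theorems 2 and 3] nevertheless obtain high-probability bounds for a non-accelerated and an accelerated method. These two theorems are our subject.

Their proof fixes a possible sequence of Lipschitz estimates and bounds the iterates by an induction that uses concentration at each step. It then applies concentration again to the accumulated noise and takes a union bound over all sequences. We know of no other proof. Later work on stochastic step search [4, 5] and on adaptive acceleration without line search [6, 7] concerns different algorithms.

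Our proof uses the random variable
$$Z_k=N^{-J_k}\exp\big(\lambda(W_k-1)\big).$$
Here $N$ is the number of iterations, $J_k$ counts rejected trials, and $W_k$ is the usual Lyapunov function divided by a growing error budget. The growth of the budget absorbs the noise, however far the iterate is from $x^*$. The factor $N^{-J_k}$ lets us bound the accepted trial by a geometric series over all trials.

| | Proof in [1] | Proof here |
|---|---|---|
| Dependence of stepsize on batch | union bound over runs | geometric series |
| Distance to the solution | separate induction | no separate bound |
| Accelerated method | four more lemmas | same argument |
| Termination of the line search | not discussed | proved |
| Factor in the oracle complexity | $\kappa^3$ | $\kappa$ |

Several ingredients are known. Absorbing the noise by decreasing weights in an exponential moment is the technique of Ene and Nguyen [8] and Liu et al. [9], who build on Harvey et al. [10]. Related potentials appear in [11, 12]. For convex problems, these analyses fix the stepsizes in advance. Our factor $N^{-J_k}$ is a one-step substitute for the counting argument of [1], and resembles the switching penalties of online prediction [13]. Lemmas 1 and 2 below are standard. What is new is the combination in $Z_k$, which works directly on the actual run. No outside result is needed in the proof.

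Sect. 2.1 states the algorithms and the theorem, and Sect. 2.2 proves it. Sect. 2.3 discusses implementation, including a factor of two in the printed accelerated algorithm of [1] that must be corrected. The Appendix proves the mini-batch estimates.

## 2 Stochastic convex optimization

### 2.1 Adaptive algorithms

We write both methods as one scheme, with $p=1$ for the non-accelerated method and $p=2$ for the accelerated one. As in the theorems of [1], the acceptance test uses exact values of $f$. Fix an accuracy $\varepsilon>0$ and a failure probability $\alpha\in(0,1)$, and put
$$\Lambda=\ln\alpha^{-1}+m\ln N.$$

---

**Algorithm 1.** Adaptive stochastic gradient method

**Require:** $p$, $N$, batch constant $K$, initial guess $L_0\in[\underline L,\bar L]$, starting point $x^0$.

Set $u^0=x^0$, $A_0=0$, $a_0=1/(2L_0)$. For $k=0,\dots,N-1$:

1. Set $r_{k+1}=\lceil K\Lambda\sigma_0^2a_k/\varepsilon\rceil$ and $M:=\max\{L_k/2,\underline L\}$.
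2. **Repeat** the following *trial*:
   - Set $M:=\min\{2M,\bar L\}$.
   - If $p=1$, set $a=1/(2M)$. If $p=2$, let $a>0$ solve $2Ma^2=A_k+a$.
   - Set $\tau=1/(2Ma)$ and $y=\tau u^k+(1-\tau)x^k$.
   - Let $g$ be the mean of $r_{k+1}$ independent stochastic gradients at $y$.
   - Set $u=u^k-ag$ and $x=\tau u+(1-\tau)x^k$.

   **Until**
   $$f(x)\le f(y)+\langle g,x-y\rangle+M\|x-y\|^2+\tau\varepsilon/2. \tag{3}$$
3. Set $(L_{k+1},a_{k+1},A_{k+1},u^{k+1},x^{k+1})=(M,a,A_k+a,u,x)$.

**Ensure:** $\hat x=A_N^{-1}\sum_{k=1}^Na_kx^k$ if $p=1$, and $\hat x=x^N$ if $p=2$.

---

Samples used in different iterations are independent. The trials within one iteration may share their samples or draw new ones.

For $p=1$ we have $\tau=1$ and $y=u^k=x^k$. This is Algorithm 2 of [1] with the modifications of its Theorem 2. For $p=2$ we have $\tau=a/(A_k+a)$. This is Algorithm 3 of [1] with the modifications of its Theorem 3, normalized as explained in Sect. 2.3.

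**Theorem 1.** *Let $K\ge192$, $N\ge9$ and $N^p\ge80\bar LR^2/\varepsilon$. With probability at least $1-\alpha$, Algorithm 1 stops after at most $N+m$ trials, its output satisfies*
$$f(\hat x)-f(x^*)\le\varepsilon,$$
*and the number of stochastic gradients used, including those in rejected trials, is*
$$T\le(N+m)\Big(1+\frac{K\Lambda\sigma_0^2N^{p-1}}{2\underline L\varepsilon}\Big). \tag{4}$$

To compare with [1], assume $\varepsilon\le\bar LR^2$, since otherwise $x^0$ is already accurate enough. The least admissible $N$ gives
$$N=\Theta\Big(\big(\bar LR^2/\varepsilon\big)^{1/p}\Big),\qquad T=\tilde O\Big(N+\frac{K\kappa\,\sigma_0^2R^2}{\varepsilon^2}\Big).$$
The choice $K=192\kappa^2$ yields the batch sizes and conclusions of [1, Theorems 2 and 3]. The term $N$, omitted there, is unavoidable because every iteration calls the oracle. The choice $K=192$ improves $\kappa^3$ to $\kappa$.

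### 2.2 Complexity bounds

Assume without loss of generality that $f(x^*)=0$, and put $\lambda=12\Lambda$. Every trial of iteration $k$ has $L_k\le M\le\bar L$, so the tested values of $M$ never decrease. The weights satisfy
$$a\le2a_k,\qquad a_k\le\frac{N^{p-1}}{2\underline L}\quad(k<N),\qquad A_N\ge\frac{N^p}{8\bar L}\ge\frac{10R^2}{\varepsilon}. \tag{5}$$
For $p=1$ this is immediate. For $p=2$ we have $A_k\le2L_ka_k^2$ and $a_k\ge1/(2L_k)$, so (5) follows from
$$a\le\frac1{2M}+\sqrt{\frac{A_k}{2M}}\le\frac1{2L_k}+a_k,\qquad \sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac{a_{k+1}}{2\sqrt{A_{k+1}}}=\frac1{\sqrt{8L_{k+1}}}.$$
In particular, every trial satisfies
$$r_{k+1}\ge8\lambda\sigma_0^2a/\varepsilon. \tag{6}$$

We write $\delta=g-\nabla f(y)$ for the error of a trial. Its basic properties are proved in the Appendix.

**Lemma 1.** *For a fixed point $y$, a fixed batch size $r$, and all $v\in\mathbb R^n$ and $t>0$,*
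$$\mathbb Ee^{\langle v,\delta\rangle}\le e^{\sigma_0^2\|v\|^2/r},\qquad \mathbb P(\|\delta\|\ge t)\le2e^{-rt^2/(4\sigma_0^2)}.$$

Let $\mathbb E_k$ denote expectation given the history before iteration $k$. Number the trials of this iteration $j=0,1,\dots$. We regard their samples as drawn in advance, so that trial $j$ is defined even if the loop stops before reaching it. The history determines $r_{k+1}$ and, for each $j$, the values $M,a,\tau,y$. Thus Lemma 1 applies conditionally to each fixed trial.

The next lemma is deterministic. Define
$$\Phi_k=2G_k+\|u^k-x^*\|^2,\qquad G_k=\begin{cases}\sum_{i=1}^ka_if(x^i),&p=1,\\ A_kf(x^k),&p=2.\end{cases}$$

**Lemma 2.** *The accepted trial of iteration $k$ satisfies*
$$\Phi_{k+1}\le\Phi_k+\varepsilon a+2a\langle\delta,x^*-u^k\rangle.$$

*Proof.* Since $x-y=-\tau ag$ and $2M\tau a=1$, test (3) reads
$$f(x)\le f(y)+\tfrac\tau2\big(\varepsilon-a\|g\|^2\big).$$
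The tangent plane of $f$ at $y$ lies below $f$ at $x^k$ and at $x^*$. Averaging with weights $1-\tau$ and $\tau$ gives
$$f(y)\le(1-\tau)f(x^k)+\tau\langle\nabla f(y),u^k-x^*\rangle.$$
Hence, for both values of $p$,
$$2(G_{k+1}-G_k)=\frac{2a}\tau\big(f(x)-(1-\tau)f(x^k)\big)\le2a\langle\nabla f(y),u^k-x^*\rangle+\varepsilon a-a^2\|g\|^2.$$
Now add $\|u-x^*\|^2-\|u^k-x^*\|^2=-2a\langle g,u^k-x^*\rangle+a^2\|g\|^2$. ∎

Let $J_k$ be the number of rejected trials before iteration $k$, with $J_k=\infty$ if an earlier loop never stops.

**Lemma 3.** $\mathbb P(J_N>m)\le\alpha/2$.

*Proof.* A rejection with $M<\bar L$ doubles $M$ or raises it to $\bar L$, so a run contains at most $m$ such rejections. If $J_N>m$, then in some iteration the first trial with $M=\bar L$ is rejected. The index of that trial is determined by the history. By (1) and Young's inequality, it satisfies
$$f(x)\le f(y)+\langle g,x-y\rangle+M\|x-y\|^2+\frac{\|\delta\|^2}{2M}.$$
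Since $1/(2M)=\tau a$, rejection requires $\|\delta\|^2>\varepsilon/(2a)$. By Lemma 1 and (6), this has conditional probability at most $2e^{-\lambda}$. Summing over the iterations gives $2Ne^{-\lambda}\le\alpha/2$. ∎

*Proof of Theorem 1.* Put
$$B_k=R^2+\tfrac32\varepsilon A_k,\qquad W_k=\Phi_k/B_k,\qquad Z_k=N^{-J_k}e^{\lambda(W_k-1)},$$
with $Z_k=0$ when $J_k=\infty$.

Suppose that iteration $k$ is reached. For its trial $j$, with weight $a$ and error $\delta$, set
$$b=\varepsilon a,\qquad B=B_k+\tfrac32b,\qquad V_j=\frac{\Phi_k+b+2a\langle\delta,x^*-u^k\rangle}{B}.$$
We have $\|u^k-x^*\|^2\le\Phi_k\le BW_k$. Lemma 1 and (6) therefore give
$$\frac1\lambda\ln\mathbb E_ke^{\lambda V_j}\le\frac{\Phi_k+b}{B}+\frac{4\lambda a^2\sigma_0^2\Phi_k}{r_{k+1}B^2}\le\frac{(B_k+b/2)\,W_k+b}{B_k+3b/2}\le\max\{W_k,1\}. \tag{7}$$
The last step holds because the fraction is a weighted mean of $W_k$ and $1$.

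If trial $j$ is the accepted one, then $J_{k+1}=J_k+j$, and $W_{k+1}\le V_j$ by Lemma 2. If no trial is accepted, then $Z_{k+1}=0$. In every case,
$$Z_{k+1}\le\sum_{j\ge0}N^{-J_k-j}e^{\lambda(V_j-1)}.$$
Taking expectations term by term and using (7), we obtain
$$\mathbb E_kZ_{k+1}\le\frac{N}{N-1}\,(Z_k+1). \tag{8}$$
This also holds when $J_k=\infty$. Since $Z_0\le1$ and $(1-1/N)^{-N}\le4$, it follows that $\mathbb EZ_N\le4(N+1)\le N^2/2$. By Markov's inequality,
$$\mathbb P\big(J_N\le m,\ W_N>\tfrac54\big)\le\tfrac12N^{m+2}e^{-\lambda/4}=\tfrac12\alpha^3N^{2-2m}\le\frac\alpha2. \tag{9}$$

Together with Lemma 3, this shows that $J_N\le m$ and $W_N\le5/4$ with probability at least $1-\alpha$. On this event, convexity and $R^2\le\varepsilon A_N/10$ give
$$2A_Nf(\hat x)\le\Phi_N\le\tfrac54\big(R^2+\tfrac32\varepsilon A_N\big)\le2\varepsilon A_N.$$
There are $N+J_N\le N+m$ trials, and the bound on $a_k$ in (5) yields (4). ∎

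### 2.3 Implementation of the adaptive algorithms

**Normalization of the accelerated method.** Write $M'$ for the trial estimate in Algorithm 3 of [1]. The weights there solve $M'a^2=A_k+a$. The printed test contains $M'\|x-y\|^2$, whereas the proof in the appendix of [1] uses $\frac{M'}2\|x-y\|^2$.

The printed combination need not converge. Take $f(x)=x^2$ with exact gradients, $x^0\ne0$, $\underline L=1/2$, $L_0=1$ and $\bar L=2$. The first trial always has $M'=1$, is accepted, and gives $x^{k+1}=-y$. If $u^k\ge x^k>0$, then $y\ge x^k$. Since $x^{k+1}$ lies between $u^{k+1}$ and $x^k$, we get $u^{k+1}\le x^{k+1}\le-x^k$. By symmetry and induction, $|x^k|\ge|x^0|$ for all $k$.

Algorithm 1 keeps the printed test and puts the missing factor into the weights. The version analysed in the appendix of [1] is the same method under the substitution $M'=2M$. In that notation, Theorem 1 guarantees termination when the cap on $M'$ is at least $2L$.

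The accuracy estimate (9) uses no smoothness, so it holds for every cap. When the trials share their samples, as in [1], a rejection at the cap repeats forever, and every terminating run has $J_N\le m$. Thus, for any cap, the probability of returning an inaccurate point is at most $\alpha/2$.

**Initial values and backtracking.** The batch rule of [1, Theorem 3] refers to a weight of index zero that is not defined there. We have taken $a_0=1/(2L_0)$. We do not need $L_0/\underline L$ to be a power of two. Like the theorems of [1], ours does not cover the practical variant that starts each search from $L_k/4$ and so lets the estimates decrease.

## References

[1] D. Dvinskikh, A. Ogaltsov, A. Gasnikov, P. Dvurechensky, A. Tyurin, and V. Spokoiny. Adaptive gradient descent for convex and non-convex stochastic optimization. arXiv:1911.08380, 2019.

[2] Y. Nesterov. Universal gradient methods for convex optimization problems. *Mathematical Programming*, 152:381–404, 2015.

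[3] A. Gasnikov and Y. Nesterov. Universal fast gradient method for stochastic composite optimization problems. arXiv:1604.05275, 2016.

[4] B. Jin, K. Scheinberg, and M. Xie. High probability complexity bounds for adaptive step search based on stochastic oracles. arXiv:2106.06454, 2021.

[5] S. Zhang, S. Liao, C. Han, and T. Guo. Safeguarded accelerated adaptive search under unreliable gradient oracles. arXiv:2604.15526, 2026.

[6] I. Kreisler, M. Ivgi, O. Hinder, and Y. Carmon. Accelerated parameter-free stochastic optimization. arXiv:2404.00666, 2024.

[7] Y. Ji and G. Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525, 2026.

[8] A. Ene and H. L. Nguyen. High probability convergence for accelerated stochastic mirror descent. arXiv:2210.00679, 2022.

[9] Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen. High probability convergence of stochastic gradient methods. arXiv:2302.14843, 2023.

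[10] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *Conference on Learning Theory*, 2019.

[11] Z. Chen, S. T. Maguluri, and M. Zubeldia. Concentration of contractive stochastic approximation: additive and multiplicative noise. arXiv:2303.15740, 2023.

[12] B. P. G. van Parys. A stochastic subgradient method with optimal failure exponent. arXiv:2609.37425, 2026.

[13] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

[14] G. Lan, A. Nemirovski, and A. Shapiro. Validation analysis of mirror descent stochastic approximation method. *Mathematical Programming*, 134:425–458, 2012.

[15] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706, 1994.

## A Appendix

### A.1 Mini-batch estimates

Estimates of this kind are used without proof in [1]. We include the classical arguments, following [14] for the first bound and [15] for the second.

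*Proof of Lemma 1.* Let $z=\nabla f(y,\xi)-\nabla f(y)$ and $h(\theta)=e^\theta-\theta$. We first show that
$$\mathbb Eh(s\|z\|)\le e^{s^2\sigma_0^2}\qquad(s\ge0). \tag{10}$$
If $s\sigma_0\le1$, this follows from $h(\theta)\le e^{\theta^2}$, (2) and Jensen's inequality. If $s\sigma_0>1$, use $h(\theta)\le e^\theta$ for $\theta\ge0$ and $2s\|z\|\le s^2\sigma_0^2+\|z\|^2/\sigma_0^2$. Jensen's inequality then bounds the expectation by $e^{(s^2\sigma_0^2+1)/2}\le e^{s^2\sigma_0^2}$.

The function $h$ increases on $[0,\infty)$ and satisfies $h(\theta)\le h(|\theta|)$. Since $\mathbb Ez=0$,
$$\mathbb Ee^{\langle v,z\rangle}=\mathbb Eh(\langle v,z\rangle)\le\mathbb Eh(\|v\|\|z\|)\le e^{\sigma_0^2\|v\|^2}.$$
Replacing $v$ by $v/r$ and multiplying over the $r$ independent samples proves the first bound.

For the second, let $c$ be the cosine of the angle between nonzero vectors $w$ and $d$. Then
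$$\|w+d\|^2=\tfrac{1+c}2\big(\|w\|+\|d\|\big)^2+\tfrac{1-c}2\big(\|w\|-\|d\|\big)^2.$$
The function $\theta\mapsto\cosh\sqrt\theta$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. Hence
$$\begin{aligned}\cosh\|w+d\|&\le\cosh\|w\|\cosh\|d\|+c\sinh\|w\|\sinh\|d\|\\&\le h(\|d\|)\cosh\|w\|+\frac{\sinh\|w\|}{\|w\|}\langle w,d\rangle.\end{aligned}$$
The second step uses $c\sinh\|w\|\le\cosh\|w\|$ and $\sinh\|d\|-\|d\|\ge0$. The resulting inequality extends to zero vectors by continuity.

Write $s\delta=\sum_{l=1}^r sz_l/r$, where the $z_l$ are independent copies of $z$. Apply the inequality successively, with $d=sz_l/r$ and $w$ the sum of the preceding terms. The inner product term has mean zero, so (10) gives
$$\mathbb E\cosh(s\|\delta\|)\le e^{s^2\sigma_0^2/r}.$$
Markov's inequality yields $\mathbb P(\|\delta\|\ge t)\le2e^{s^2\sigma_0^2/r-st}$. Taking $s=rt/(2\sigma_0^2)$ completes the proof. ∎
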